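\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ns}{n_\star}
\newcommand{\bt}{\beta_{\rm true}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Regularized Binned Regression\\ with Many Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Binned Regression, due to Oymak, Mahdavi and Chen, cuts each of $p$ features into $b$ quantile bins and fits an $s$-sparse, piecewise-constant additive model by projected gradient descent. Its guarantee assumes that $b$ is bounded and, for bins of equal size, needs more than $s^2$ samples. We determine how far this guarantee can be improved. For every $b$, the right sample size is $\ns\asymp sb\log(pb/s)/\log b$. Above a constant multiple of $\ns$, the algorithm converges linearly on random data, even without a smoothness constraint. Below a constant fraction of $\ns$, and for $s>32$, the guarantee fails for every data set and every fixed step size, even when each component has only two jumps. In a polynomial growth regime we also find the restricted eigenvalues exactly: with $n$ samples they are $1-o(1)$ and $1+\ns/n+o(1)$, where $\ns=sb\lceil\log_b(p/s)\rceil$. No data set has an asymptotically smaller restricted isometry constant.
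\end{abstract}

\section{Introduction}

Binning lets a linear method fit nonlinear effects. Each feature is replaced by the indicators of its $b$ quantile bins, and one coefficient is learned per bin. Oymak, Mahdavi and Chen \cite{OMC} combine this encoding with two constraints: at most $s$ of the $p$ features are active, and the coefficients of each feature have at most $L$ jumps. Their algorithm, Regularized Binned Regression (RBR), is gradient descent projected onto this set.

For independent features and bounded $b$, they prove linear convergence from $O(sL\log(pb))$ samples when the bin sizes are randomized \cite[Theorem 3.4]{OMC}. For ordinary quantile bins, which they call Regular Binning, they require $n\gtrsim s^2b\log(pb)$ in addition. The first bound is the number of degrees of freedom up to a logarithm. It suggests that both the square and the restriction on $b$ might be artifacts, and that smoothness might make fine bins almost free. \emph{How many samples does RBR really need when the number of bins grows?}

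We show that the square is an artifact, but that the cost of the bins is real and smoothness does not reduce it. The answer is
\begin{equation}\label{nstar}
\ns=sbT,\qquad\text{where}\qquad T=1+\left\lfloor\frac{\log(p/s)}{\log(eb)}\right\rfloor .
\end{equation}
The integer $T$ has a simple meaning. In any data set with at least $T$ samples per bin, there are $T$ samples and $s$ features such that each of these features puts all $T$ samples in one bin. Our main work is to prove that random data contain no worse obstruction.

\medskip\noindent{\bf Contributions.} We first prove a lower bound, valid for every data set, on the largest restricted eigenvalue of the binned matrix. We then show that a random Regular Binning matrix is a restricted isometry with $O(\ns)$ samples. This holds for all $s,b,p$, with no extra logarithm. When the parameters grow polynomially, the two bounds agree in the leading constant, including the rounding in \eqref{nstar}. Finally, we show that these bounds govern the algorithm itself. In the polynomial regime, its threshold for convergence on all noiseless instances lies between $\ns$ and $4\ns$.

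\subsection{Related work}

Penalized regression on one-hot encoded features is also studied by Alaya et al.\ \cite{ABGG}, who prove oracle inequalities. For additive models in a trigonometric basis, Wahl \cite[Theorem 3]{Wahl} proves a block restricted isometry property from $O(sb\log^4(pb+n))$ independent samples, where $b$ is the number of basis functions per feature. We know of no earlier sharp bound for binned matrices with growing $b$.

The closest lower bounds concern the column sparsity of restricted isometries. Chandar \cite{Chandar} used many columns that meet in one row, and Nelson and Nguyen \cite{NN} used many columns that share a pattern of several rows. Our lower bound adapts their pigeonhole idea and adds an averaging step that gives the exact constant. Indyk and Razenshteyn \cite{IR} treat block sparsity in the $\ell_1$ norm. Section \ref{sec:embed} compares our upper bound with those for sparse embeddings.

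The upper bound borrows several ideas. Separating light and heavy terms, with a discrepancy estimate for the heavy ones, goes back to Kahn and Szemer\'edi \cite{FKS}. A similar separation of samples is standard in covariance estimation \cite{ALPT}. Splitting a sum into an $\ell_1$ part and a subgaussian part is in the spirit of Montgomery-Smith \cite{MS}. To handle dependent rows we use the permanent inequality of Carlen, Lieb and Loss \cite{CLL}, which Eberhard \cite{Eb} used to prove Bernstein's inequality for one random permutation. The step that avoids logarithmic losses is to sort the coefficients within each row and to bound each order statistic separately.

\medskip\noindent{\bf Notation.} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $y_+=\max(y,0)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. A vector $v\in\R^{pb}$ has blocks $v^1,\dots,v^p\in\R^b$. For $u\in\R^n$ and $R\subset[n]$, $u_R$ is the restriction of $u$ to $R$. Our $s$, $L$ and $X$ are the $s_G$, $s_L$ and $X_{\rm bin}$ of \cite{OMC}.

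\section{Regularized Binned Regression}

Throughout, $b\ge2$, $1\le s\le p$, and $n=bd$ for an integer $d\ge1$.

\medskip\noindent{\bf Feature binning.} Each feature partitions the $n$ samples into $b$ ordered bins of size $d$. Let $A=[A^1\ \cdots\ A^p]\in\{0,1\}^{n\times pb}$ be the incidence matrix of samples and bins. The \emph{Regular Binning matrix} is $X=A/\sqrt d$. Each block of $X$ has orthonormal columns. We call $X$ \emph{random} if the $p$ partitions are independent and uniform. This is its law under the assumption of \cite{OMC}, namely i.i.d.\ samples with independent continuous features.

\medskip\noindent{\bf Sparsity and smoothness.} Define the closed cones
\begin{align*}
\Vc_s&=\{v\in\R^{pb}:\ \text{at most $s$ blocks are nonzero, and }\one^\top v^j=0\text{ for all }j\},\\
\Cc=\Cc_{s,L}&=\{v\in\Vc_s:\ \text{for each $j$, at most $L$ indices $a$ have }v^j_a\ne v^j_{a+1}\}.
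\end{align*}
We always assume $L\ge2$. Taking $L\ge b-1$ removes the smoothness constraint. For either cone $\mathcal K$, let $\lambda_+(\mathcal K)$ and $\lambda_-(\mathcal K)$ be the maximum and minimum of $\|Xv\|^2$ over unit vectors $v\in\mathcal K$. Vectors with one nonzero block show that $\lambda_-\le1\le\lambda_+$. The restricted isometry constant is $\delta(\mathcal K)=\max(\lambda_+-1,\,1-\lambda_-)$.

\medskip\noindent{\bf The algorithm.} We observe $y=X\bt+z$ with $\bt\in\Cc$. For the squared loss and a step size $\mu>0$, RBR is the iteration
\begin{equation}\label{rbr}
\beta_0=0,\qquad \beta_{\tau+1}=\Pc_\Cc\big(\beta_\tau+\mu X^\top(y-X\beta_\tau)\big).
\end{equation}
Here $\Pc_\Cc$ returns a nearest point of $\Cc$, with ties broken arbitrarily. The guarantee in \cite{OMC} is for $\mu=1$.

\section{Main results}

We address two questions.
\begin{itemize}
\item How well conditioned can a binned matrix be, and do random data attain the optimum?
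\item Does RBR actually fail when the matrix is badly conditioned?
\end{itemize}
Complete proofs are in the appendices.

\subsection{Restricted eigenvalues of binned matrices}

The first result makes no assumption on the data.

\begin{theorem}\label{thm:lower}
Let $t=\min(T,d)$. Every Regular Binning matrix satisfies
\[
\lambda_+(\Cc)\ \ge\ \Big(1-\frac1b\Big)\frac{st}{d}+\Big(1-\frac td\Big)\Big(1-\frac{s(eb)^{t-1}}{p}\Big).
\]
In particular, $\lambda_+(\Cc)\ge\frac12\min(s,\ns/n)$.
\end{theorem}

The minimum with $s$ is needed, because $\lambda_+(\Vc_s)\le s$ by the Cauchy--Schwarz inequality. Random data match the bound up to a constant factor in $n$, on the larger cone $\Vc_s$.

\begin{theorem}\label{thm:upper}
If $X$ is random and $n\ge30\ns$, then with probability at least $1-(pb)^{-10}$,
\[
\delta(\Vc_s)\lesssim(\ns/n)^{1/6}.
\]
\end{theorem}

To identify the constant we let the parameters grow together.

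\begin{assumption}\label{regime}
Fix $\gamma,\kappa>0$ and a noninteger $\alpha>0$. As $b\to\infty$,
\[
s\le b^{O(1)},\qquad p/s=b^{\alpha+o(1)},\qquad 2\le L\le b^{-\kappa}\min(s,b),\qquad \ns/n\to\gamma .
\]
\end{assumption}

Under this assumption $T=\lceil\alpha\rceil$ for all large $b$, so $\gamma$ is the limit of $\lceil\alpha\rceil sb/n$.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{regime}, a random Regular Binning matrix satisfies
\[
\lambda_-(\Cc)\to1\qquad\text{and}\qquad\lambda_+(\Cc)\to1+\gamma\qquad\text{in probability.}
\]
Every sequence of Regular Binning matrices satisfies $\liminf\lambda_+(\Cc)\ge1+\gamma$.
\end{theorem}

The two upper bounds have the same outline. Since the bins have equal sizes, the diagonal part of $\|Xv\|^2$ is exactly $\|v\|^2$. The off-diagonal part is a sum over rows, and it concentrates after truncation. In the few rows where truncation matters, we set aside the largest coefficient and bound the $m$th largest for each $m\ge2$. The resulting sum over $m$ is dominated by values of $m$ comparable to $s$. Under Assumption \ref{regime}, those values matter in far fewer than $\min(s,b)$ rows. On so few rows we can bound the operator norm with the right constant.

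\subsection{Convergence and failure of the algorithm}

Consider the following guarantee for \eqref{rbr}:
\begin{equation}\label{guarantee}
\|\beta_\tau-\bt\|\le2^{-\tau}\|\bt\|+5\|z\|\qquad\text{for all }\bt\in\Cc,\ z\in\R^n,\ \tau\ge0 .
\end{equation}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] If $X$ is random and $n\ge C\ns$, then \eqref{guarantee} holds for $\mu=1$ with probability at least $1-(pb)^{-10}$.
\item[(ii)] If $s>32$ and $n<\ns/32$, then \eqref{guarantee} fails for every Regular Binning matrix and every $\mu>0$, already with $z=0$.
\item[(iii)] Let $X$ be random, $\mu=1$ and $\bt=0$, and let $z$ be the indicator of the first $\min(T,d)$ samples. With probability at least $1/2$,
\[
\|\beta_1-\bt\|^2\ge\tfrac12\min(s,\ns/n)\,\|z\|^2 .
\]
\item[(iv)] Let $\mu=1$ and $z=0$, and let Assumption \ref{regime} hold. If $\gamma<1/4$ and $X$ is random, then with probability $1-o(1)$ we have $\|\beta_\tau-\bt\|\le(4\gamma+o(1))^\tau\|\bt\|$ for all $\bt\in\Cc$ and all $\tau$. If $\gamma>1$ and $b$ is large, then for every Regular Binning matrix there is a $\bt\in\Cc$ for which the iterates do not converge.
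\end{enumerate}
\end{theorem}

Some remarks describe the scope of these results.
\begin{itemize}
\item For bounded $b$ we have $\ns\asymp s\log(ep/s)$. So part (i) removes the requirement $n\gtrsim s^2\log p$ of \cite{OMC}.
\item In parts (ii) and (iv) the bad vector may depend on $X$. In part (iii) the instance is fixed in advance. For $s>8$ and $n<\ns/8$ it violates the error bound $2\|z\|$ that \cite{OMC} states for Regular Binning.
\item Theorem \ref{thm:lower} and parts (i)--(iii) use only that $\Cc$ is a closed cone with $\Cc_{s,2}\subset\Cc\subset\Vc_s$. They therefore cover piecewise-linear models with at least three pieces.
\item The lower bounds concern the matrix $X$ and the iteration \eqref{rbr}. They are not lower bounds for arbitrary estimators.
\end{itemize}

\section{Connection to sparse embedding matrices}\label{sec:embed}

A binned matrix has $d$ nonzero entries per column, and \cite{OMC} proposes its signed version as a sparse embedding. Theorem \ref{thm:upper} shows that, without any signs, it embeds $\Vc_s$ with small constant distortion for some
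\[
d\asymp\frac{s\log(pb/s)}{\log b}.
\]
For large $b$, this is the order of the lower bound of Nelson and Nguyen \cite[Theorem 13]{NN} for sufficiently wide matrices of the same dimensions that preserve all vectors with $s$ nonzero \emph{entries}. Vectors in $\Vc_s$ may have $sb$ nonzero entries.

For comparison, take the optimal subspace embedding theorem for SparseStack matrices \cite{Heidary}, which have independent signed columns, and apply a union bound over the $\binom ps$ supports. This uses $O(sb+s\log(ep/s))$ rows and $O(s\log(ep/s)+\log b)$ nonzero entries per column. When $s$ and $p/s$ are fixed positive powers of $b$, the binned matrix has the same order of rows and is sparser by a factor of order $\log b$.

\section{Conclusions}

The sample size needed for the guarantee of RBR is of order $sb\log(pb/s)/\log b$, whatever the number $L\ge2$ of jumps. Random data are optimal up to a constant in general. In the polynomial regime their restricted isometry constant is optimal to leading order. Two questions remain.

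\smallskip
$\bullet$ {\bf Finer spectral bounds:} We have not optimized the exponent $1/6$ in Theorem \ref{thm:upper}, and we do not know the limit of $\lambda_+(\Vc_s)$. Theorem \ref{thm:exact} does need some smoothness, since $\lambda_-(\Vc_s)=0$ whenever $n<s(b-1)$.

$\bullet$ {\bf The algorithmic constant:} Theorem \ref{thm:alg}(iv) leaves open the range $1/4\le\gamma\le1$.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A uniformly random set of $t\le d$ samples lies inside one bin of a given feature with probability
\begin{equation}\label{samebin}
\prod_{i=1}^{t-1}\frac{d-i}{n-i}\ \ge\ b^{1-t}\prod_{i=1}^{t-1}\Big(1-\frac it\Big)=b^{1-t}\,\frac{t!}{t^t}\ \ge\ (eb)^{1-t}.
\end{equation}
Hence there are a set $R$ of $t$ samples and a set $J$ of $N\ge p(eb)^{1-t}$ features such that each $j\in J$ has a bin $a_j$ containing $R$. Since $t\le T$, we have $N\ge p(eb)^{1-t}\ge s$.

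For $j\in J$, let $u_j\in\R^{pb}$ be the unit vector whose only nonzero block is the $j$th, equal to
\[
(1-1/b)^{-1/2}\,(e_{a_j}-\one/b).
\]
This block has mean zero and at most two jumps. The unit vector $Xu_j$ equals $\sqrt{(1-1/b)/d}$ on $R$. So for each $s$-subset $S\subset J$, the unit vector $v_S=s^{-1/2}\sum_{j\in S}u_j\in\Cc$ satisfies
\begin{equation}\label{onR}
(Xv_S)_i=\sqrt{s(1-1/b)/d}\qquad(i\in R).
\end{equation}
These rows give the first term of the bound. If $N=1$, the second term is zero and we are done.

Otherwise let $w_j=(Xu_j)_{R^c}$. All these vectors have the same squared norm $\nu\ge1-t/d$. For a uniformly random $S$,
\[
\E\|(Xv_S)_{R^c}\|^2=\nu+\frac{s-1}{N(N-1)}\Big(\Big\|\sum_{j\in J}w_j\Big\|^2-N\nu\Big)\ge\nu\Big(1-\frac{s-1}{N-1}\Big)\ge\nu\Big(1-\frac sN\Big).
\]
Some $S$ attains at least this value, which gives the second term. That term is nonnegative, and $st/d=\min(s,\ns/n)$, so the last claim follows. \qed

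\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:exact}}

We use two propositions, proved in Appendices \ref{app:bulk} and \ref{app:few}. In both, $X$ is random.

\begin{proposition}\label{prop:bulk}
Let $0<D\le n$ and $0<\eps\le1$. Let $\Nn$ be a fixed set of at most $e^D$ unit vectors in $\Vc_s$, and put
\[
\Delta=(D/n)^{1/6}+\eps^{1/4}(\ns/n)^{1/2}.
\]
With probability at least $1-(pb)^{-12}-5e^{-D}$, every $v\in\Nn$ has a set $E\subset[n]$ such that
\[
|E|\le\frac{2ne^{-\eps s}+4D}{\eps s},\qquad
\Big|\|(Xv)_{E^c}\|^2-1\Big|\lesssim\Delta+\Delta^2+\frac{|E|}{d}+\frac{|E|}{\sqrt{nD}} .
\]
If $\eps=1$, the set $E$ can be taken empty.
\end{proposition}

\begin{proposition}\label{prop:few}
Let Assumption \ref{regime} hold and let $r=\lfloor b^{-\kappa/2}\min(s,b)\rfloor$. With probability $1-o(1)$, all sets $E$ of at most $r$ rows and all unit vectors $v\in\Vc_s$ satisfy $\|(Av)_E\|^2\le(T+o(1))s$.
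\end{proposition}

Recall that the unit sphere of $\R^k$ has an $\eta$-net of size at most $(1+2/\eta)^k$. The definition of $T$ gives
\begin{equation}\label{logT}
\log(ep/s)\le1+T\log(eb)\le2T\log(eb).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The cone $\Vc_s$ is a union of $\binom ps$ subspaces of dimension less than $sb$. Let $\Nn$ be a union of $1/4$-nets of their unit spheres. By \eqref{logT} and $\log(eb)\le b$,
\[
\log|\Nn|\le sb\log9+s\log(ep/s)\le5\ns .
\]
Apply Proposition \ref{prop:bulk} with $D=30\ns$ and $\eps=1$. It gives $|\|Xv\|^2-1|\lesssim(\ns/n)^{1/6}$ on $\Nn$. The norm of a quadratic form on a subspace is at most twice its largest absolute value on a $1/4$-net, so the bound on $\delta(\Vc_s)$ follows. Finally, $\log(pb)\le\log(sb)+T\log(eb)\le2\ns$. The failure probability is thus at most $(pb)^{-12}+5(pb)^{-15}\le(pb)^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
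For large $b$ we have $T=\lceil\alpha\rceil$. Also $s\ge b^\kappa$ and $sT/d\to\gamma$, so $d\to\infty$. Since $T-1<\alpha$, we have $s(eb)^{T-1}/p\to0$. Theorem \ref{thm:lower} now gives $\lambda_+(\Cc)\ge1+\gamma-o(1)$, uniformly over all matrices.

For the random matrix, choose $s$ features and $L$ possible jump positions in each. This writes $\Cc$ as a union of at most $p^sb^{sL}$ subspaces of dimension $sL$. Let $\Nn$ be a union of $(1/s)$-nets of their unit spheres. Then
\[
\log|\Nn|\le D:=s\log p+sL\log(3sb)=O(sL\log b)=o(n).
\]
Apply Proposition \ref{prop:bulk} with $\eps=1/\log b$. We have $\Delta\to0$ and $ne^{-\eps s}\to0$. So each set $E$ has size $O(L\log^2b)$, which is at most the $r$ of Proposition \ref{prop:few} for large $b$. Both $r/d$ and $r/\sqrt{nD}$ tend to zero. With probability $1-o(1)$, all $v\in\Nn$ therefore satisfy
\[
\|(Xv)_{E^c}\|^2=1+o(1),\qquad 0\le\|(Xv)_E\|^2\le(T+o(1))s/d=\gamma+o(1).
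\]
Since $\lambda_+(\Vc_s)\le s$, passing from the net to the sphere changes $\|Xv\|$ by at most $s^{-1/2}$. Hence $\lambda_-(\Cc)\ge1-o(1)$ and $\lambda_+(\Cc)\le1+\gamma+o(1)$. As $\lambda_-(\Cc)\le1$, the proof is complete.
\end{proof}

\section{Proof of Proposition \ref{prop:bulk}}\label{app:bulk}

Let $x_i\in[b]^p$ list the bins of sample $i$. Let $x$ denote a uniform element of $[b]^p$.

\subsection{Comparison with independent rows}

\begin{lemma}\label{lem:transfer}
For every $\phi:[b]^p\to\R$ and $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_{i=1}^n\phi(x_i)\le n\big(\E e^{\phi(x)}-1\big)+2u .
\]
\end{lemma}

\begin{proof}
The inequality of Carlen, Lieb and Loss \cite{CLL} states that, for a uniform permutation $\pi$ of $[n]$ and functions $f_i:[n]\to[0,\infty)$,
\[
\E\prod_{i=1}^nf_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{k=1}^nf_i(k)^2\Big)^{1/2}.
\]
It implies $\E\prod_iF_i(x_i)\le\prod_i(\E F_i(x)^2)^{1/2}$ for all $F_i:[b]^p\to[0,\infty)$, by induction on $p$. Indeed, the labels of the last feature are a uniform permutation of a list containing each element of $[b]$ exactly $d$ times. Condition on the other features and apply the inequality. This replaces each $F_i$ by its $L^2$ norm in the last coordinate, and the induction hypothesis applies to these new functions.

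With $F_i=e^{\phi/2}$ we obtain
\[
\E\exp\Big(\frac12\sum_i\phi(x_i)\Big)\le\big(\E e^{\phi(x)}\big)^{n/2}\le\exp\Big(\frac n2\big(\E e^{\phi(x)}-1\big)\Big).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Rows that lie in many bins of a small set}

Call a set $U$ of bins \emph{admissible} if its bins come from at most $s$ features. Let $N_m(U)$ be the number of samples that lie in at least $m$ bins of $U$. A uniform row lies in $m$ given distinct bins with probability at most $b^{-m}$. Hence
\begin{equation}\label{mbins}
\Pro(x\text{ lies in at least $m$ bins of }U)\le\binom{|U|}{m}b^{-m}\le\Big(\frac{e|U|}{mb}\Big)^m .
\end{equation}

\begin{lemma}\label{lem:mult}
With probability at least $1-(pb)^{-12}$, all integers $2\le m\le s$ and all admissible $U$ with $|U|\le e^{-3}mb$ satisfy
\[
N_m(U)\lesssim n\Big(\frac{e^{-m}|U|}{b}\Big)^{3/2}+|U|\,\frac{T\log(es/m)}{m}.
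\]
\end{lemma}

\begin{proof}
Let $k=|U|$. We may assume $k\ge m$, since otherwise $N_m(U)=0$. Put
\[
\omega=\frac{ek}{mb}\le e^{-2},\qquad\Lambda=\log(1/\omega)\ge2,\qquad\ell=\log(es/m)\ge1 .
\]
The number of admissible sets of size $k$ is at most $\binom{pb}{k}$ and at most $\binom ps\binom{sb}{k}$. Use the first bound for $k\le s$ and the second for $k>s$. In both cases the number is at most $e^{H_k}$, where
\[
H_k=\min(k,s)\log(ep/s)+k\log(esb/k).
\]
The function $k\log(esb/k)$ increases on $[1,sb]$, and it is at least $\min(k,s)\log(eb)$ there. Also $\log(esb/k)=\ell+1+\Lambda\le2\ell\Lambda$. With \eqref{logT}, these facts give
\begin{equation}\label{Hk}
\log(pb)\le H_1\le H_k\le3Tk\log(esb/k)\le6Tk\ell\Lambda .
\end{equation}

Apply Lemma \ref{lem:transfer} with $u=15H_k$, taking $\phi$ to be $m\Lambda/4$ times the indicator of the event in \eqref{mbins}. Then $\E e^{\phi(x)}-1\le\omega^{3m/4}$. Since $m\Lambda/4\ge1$, with probability at least $1-e^{-15H_k}$,
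\[
N_m(U)\le n\omega^{3m/4}+\frac{120H_k}{m\Lambda}\le n\omega^{3m/4}+\frac{720\,Tk\ell}{m}.
\]
Moreover $\omega^{3m/4}\le\omega^{3/2}e^{-3(m-2)/2}\lesssim(e^{-m}k/b)^{3/2}$. There are at most $(pb)^2$ pairs $(k,m)$. For each pair, the union bound over $U$ costs at most $e^{-14H_k}\le(pb)^{-14}$, by \eqref{Hk}.
\end{proof}

\subsection{Decomposition of one row}

Fix a unit vector $v\in\Vc_s$ and a set $S$ of exactly $s$ features containing its nonzero blocks. The variables $\zeta_j=v^j_{x(j)}$, $j\in S$, are independent, with mean zero and variance $\|v^j\|^2/b$. Define
\[
q=q(x)=\sum_{j\ne j'}\zeta_j\zeta_{j'},\qquad\text{so that}\qquad\E q=0,\quad\E q^2\le2/b^2 .
\]

Rank the $sb$ bins of $S$ by decreasing absolute coefficient, breaking ties in a fixed way. Let $v^*_1\ge\dots\ge v^*_{sb}$ be these absolute values. A row lies in $s$ of the ranked bins. Let $k_1<\dots<k_s$ be their ranks and $\xi_1,\dots,\xi_s$ their signed coefficients. Thus $(\xi_m)$ is a reordering of $(\zeta_j)$.

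Call an index $m\ge2$ \emph{early} if $k_m\le e^{-3}mb$, and \emph{late} otherwise. The function $y\mapsto(v^*_{\lceil y\rceil})^2$ is nonincreasing on $(0,sb]$ and has integral one. Comparing a sum with this integral gives, for every row,
\begin{equation}\label{late}
\sum_{m\text{ late}}\xi_m^2\le\sum_{m=1}^s\big(v^*_{\lceil e^{-3}mb\rceil}\big)^2\le\frac{e^3}{b}.
\end{equation}
Define three more functions of the row:
\[
F=\sum_{m\ge2}\xi_m,\qquad W=\sum_{m\text{ early}}|\xi_m|,\qquad G=(|F|-W)_+ .
\]
We have $q=2\xi_1F+F^2-\sum_{m\ge2}\xi_m^2$. Here $|F|\le W+G$, and $\sum_{m\ge2}\xi_m^2\le W^2+e^3/b$ by \eqref{late}. Therefore
\begin{equation}\label{qbound}
|q|\le2|\xi_1|(W+G)+(W+G)^2+e^3/b .
\end{equation}

Let $\psi(y)=\max(-1,\min(y,1))$. For all real $y$,
\begin{equation}\label{clip}
e^{\psi(y)}\le1+y+y^2,\qquad y-\psi(y)\le\min(|y|,y^2).
\end{equation}

\begin{lemma}\label{lem:subg}
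There is an absolute constant $c>0$ such that $\E e^{cbG(x)^2}\le2$.
\end{lemma}

\begin{proof}
Let $\theta\in\R$. Apply the second inequality of \eqref{clip} to $y=\theta\xi_m$, using $|y|$ for early indices and $y^2$ for late ones. Since $1+\psi(\theta\xi_1)\ge0$, we get from \eqref{late} that
\[
\theta F-|\theta|W\le1+\sum_{j\in S}\psi(\theta\zeta_j)+e^3\theta^2/b .
\]
By independence and the first inequality of \eqref{clip},
\[
\E\exp\Big(\sum_j\psi(\theta\zeta_j)\Big)\le\prod_j\big(1+\theta^2\|v^j\|^2/b\big)\le e^{\theta^2/b}.
\]
Thus $\E\exp(\theta F-|\theta|W)\le\exp(1+22\theta^2/b)$. Taking $\theta=\pm by/44$ gives $\Pro(G>y)\le2e\cdot e^{-by^2/88}$ for $y>0$. Integrating this tail proves the lemma.
\end{proof}

\subsection{Summing over the rows}

Put $\rho=D/n\le1$. For $v\in\Nn$, write $q_i,W_i,G_i$ for the values of the above functions at $x_i$, and define
\[
R=\{i:\ b\sqrt\rho\,|q_i|>1\},\qquad E=\{i:\ \text{row $i$ has an early index }m>\eps s\}.
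\]
The set $E$ is empty if $\eps=1$. A uniform row meets the condition defining $R$ with probability at most $2\rho$, by Chebyshev's inequality. It meets the condition defining $E$ with probability at most $\sum_{m>\eps s}e^{-2m}\le2e^{-2\eps s}$, by \eqref{mbins}.

We apply Lemma \ref{lem:transfer} with $u=2D$ to five functions. The first line of the table uses \eqref{clip} and the last uses Lemma \ref{lem:subg}.
\[
\begin{array}{l|l|l}
\phi&\text{bound on }\E e^{\phi(x)}-1&\text{conclusion}\\\hline
\pm\psi(b\sqrt\rho\,q)&2\rho&|\sum_i\psi(b\sqrt\rho\,q_i)|\le6D\\
\text{indicator of the condition for }R&4\rho&|R|\le8D\\
\eps s\times\text{indicator of the condition for }E&2e^{-\eps s}&\eps s|E|\le2ne^{-\eps s}+4D\\
(cbG^2-\log(1/\rho))_+&2\rho&\sum_i(cbG_i^2-\log(1/\rho))_+\le6D
\end{array}
\]
With probability at least $1-5e^{-D}-(pb)^{-12}$, these conclusions hold for all $v\in\Nn$, and so does that of Lemma \ref{lem:mult}. We work on this event and fix $v$. The third line is the required bound on $|E|$. The second and fourth lines give
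\begin{equation}\label{GR}
\|G_R\|^2\lesssim\frac{D\log(e/\rho)}{b}=\rho\log(e/\rho)\,d\lesssim\rho^{1/3}d .
\end{equation}

Next we bound $W$. For $2\le m\le s$, let $w_m(i)$ be the value of $|\xi_m|$ in row $i$ if $m$ is early in that row, and zero otherwise. For $y>0$, let $k(y)$ be the number of coefficients of $v$ with absolute value above $y$. Then $\int_0^\infty2y\,k(y)\,dy=1$.

If $w_m(i)>y$, then row $i$ lies in at least $m$ of the bins of rank at most $\min(e^{-3}mb,k(y))$. Apply Lemma \ref{lem:mult} to this set of bins, and recall that $|R|\le8\rho n$. Since $\min(\rho,a^{3/2})\le\rho^{1/3}a$ for $a\ge0$, we obtain
\[
\#\{i\in R:\ w_m(i)>y\}\lesssim k(y)\Big(\rho^{1/3}e^{-m}d+\frac{T\log(es/m)}{m}\Big).
\]
Integrate against $2y\,dy$, take square roots, and use $\log(es/m)\le2\sqrt{s/m}$:
\[
\|(w_m)_R\|\lesssim\rho^{1/6}e^{-m/2}\sqrt d+\sqrt T\,s^{1/4}m^{-3/4}.
\]
Outside $E$ we have $W=\sum_{2\le m\le\eps s}w_m$. We sum over these $m$ and add \eqref{GR}. As $sT=d\ns/n$, the result is
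\begin{equation}\label{WG}
\|(W+G)_{R\setminus E}\|\lesssim\rho^{1/6}\sqrt d+\eps^{1/4}\sqrt{sT}=\Delta\sqrt d .
\end{equation}

Every bin contains $d$ samples, so $\sum_i\sum_m\xi_m(x_i)^2=d$. In particular $\sum_i\xi_1(x_i)^2\le d$. By \eqref{qbound}, \eqref{WG} and the Cauchy--Schwarz inequality,
\[
\sum_{i\in R\setminus E}|q_i|\lesssim(\Delta+\Delta^2+\rho)d\lesssim(\Delta+\Delta^2)d .
\]
Let $\bar q_i=\psi(b\sqrt\rho\,q_i)/(b\sqrt\rho)$. Then $\bar q_i=q_i$ outside $R$, and $|q_i-\bar q_i|\le|q_i|$ on $R$. Using the first line of the table,
\[
\Big|\sum_{i\notin E}q_i\Big|\le\Big|\sum_{i=1}^n\bar q_i\Big|+\sum_{i\in E}|\bar q_i|+\sum_{i\in R\setminus E}|q_i|
\lesssim\sqrt\rho\,d+\frac{|E|}{b\sqrt\rho}+(\Delta+\Delta^2)d .
\]
Finally,
\[
\|(Av)_{E^c}\|^2=d+\sum_{i\notin E}q_i-\sum_{i\in E}\sum_m\xi_m(x_i)^2,
\]
and the last double sum lies in $[0,|E|]$. Divide by $d$, and note that $\sqrt\rho\le\Delta$ and $db\sqrt\rho=\sqrt{nD}$. This proves Proposition \ref{prop:bulk}. \qed

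\section{Proof of Proposition \ref{prop:few}}\label{app:few}

In this appendix, implied constants may depend on the constants in Assumption \ref{regime}. Take $b$ large and put
\[
\eta=1/\log b,\qquad K=\lceil2(T+1)/\kappa\rceil,\qquad T'=(\sqrt T+K\eta)^2+2K\sqrt\eta=T+o(1).
\]
Fix a unit vector $u\in\R^n$ with at most $r$ nonzero entries. The variables $Y_j=\|(A^j)^\top u\|^2$ are independent and identically distributed.

\begin{lemma}\label{lem:onefeature}
Uniformly in $u$, we have $\E\exp((Y_1-T')_+)\le1+b^{-T+o(1)}$.
\end{lemma}

\begin{proof}
We have $Y_1=\sum_B(\sum_{i\in B}u_i)^2$, where $B$ runs over the bins of the first feature. Any $\ell$ given samples share a bin with probability at most $b^{1-\ell}$. Let $M$ be the largest number of nonzero entries of $u$ in one bin. Then $Y_1\le M$, and $\Pro(M\ge\ell)\le r^\ell b^{1-\ell}\le b^{1-\kappa\ell/2}$. The event $M>K$ therefore contributes at most
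\[
\sum_{\ell>K}e^\ell b^{1-\kappa\ell/2}=O(b^{-T})
\]
to the expectation. Since $K$ is bounded, it remains to show that $\Pro(Y_1>T',\,M\le K)\le b^{-T+o(1)}$. We exclude two events.

First, at most $\eta^{-4}$ entries of $u$ exceed $\eta^2$ in absolute value. The probability that some $T+1$ of them share a bin is at most $\eta^{-4(T+1)}b^{-T}=b^{-T+o(1)}$.

Second, reveal the bins of the samples with $0<|u_i|\le\eta$, in order of increasing $|u_i|$. Say that a sample \emph{collides} if its bin contains a sample revealed earlier. Given the past, this has probability at most $rd/(n-r)\le2r/b$. Let $Z$ be the sum of $u_i^2$ over the colliding samples. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives
\[
\E e^{Z/\eta^2}\le\exp\Big(\frac{4r}{b\eta^2}\Big)\le2 .
\]
Hence $\Pro(Z>\sqrt\eta)\le2\exp(-\eta^{-3/2})=O(b^{-T})$.

Suppose that neither event occurs and that $M\le K$. A bin $B$ containing an entry with $|u_i|>\eta$ satisfies
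\[
\Big|\sum_{i\in B}u_i\Big|\le\sqrt T\,\|u_B\|+K\eta^2\le(\sqrt T+K\eta)\|u_B\| .
\]
In any other bin, we bound each product $u_iu_{i'}$ by the square of the entry revealed later. This gives
\[
\Big(\sum_{i\in B}u_i\Big)^2\le\|u_B\|^2+2K\sum_{i\in B\text{ colliding}}u_i^2 .
\]
Summing over all bins yields $Y_1\le(\sqrt T+K\eta)^2+2KZ\le T'$.
\end{proof}

Since $\alpha<T$, we have $pb^{-T+o(1)}=o(\eta s)$. By Lemma \ref{lem:onefeature}, independence and Markov's inequality,
\[
\Pro\Big(\sum_{j=1}^p(Y_j-T')_+>\eta s\Big)\le e^{-\eta s/2}.
\]
Outside this event, $\sum_{j\in S}Y_j\le(T'+\eta)s$ for all sets $S$ of $s$ features at once.

For each set $E$ of $r$ rows, take an $\eta$-net of the unit sphere of $\R^E$. Since $n\le b^{O(1)}$, these nets have at most
\[
n^r(3/\eta)^r=\exp(O(r\log b))=\exp(o(\eta s))
\]
points in total. So with probability $1-o(1)$ the bound holds for all of them. The submatrix of $A$ with rows $E$ and features $S$ then has squared operator norm at most $(1-\eta)^{-2}(T'+\eta)s=(T+o(1))s$, for all $E$ and $S$. Deleting rows cannot increase the norm, so smaller sets $E$ are covered too. \qed

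\section{Proof of Theorem \ref{thm:alg}}

Write $\lambda=\lambda_+(\Cc)$ and $r_\tau=y-X\beta_\tau$. Since $\Cc$ is a closed cone, minimizing the distance along each ray shows that
\begin{equation}\label{conenorm}
\|\Pc_\Cc(w)\|=\max\{\ip vw:\ v\in\Cc,\ \|v\|\le1\}.
\end{equation}
The convergence statements follow the usual argument for iterative hard thresholding \cite{BD,ORS}. For nonconvergence we use a two-step energy, of the kind introduced for threshold networks by Goles and Olivos \cite{GO}.

\begin{lemma}\label{lem:osc}
Suppose $\mu\lambda>2$. Let $\bt\in\Cc$ be a unit vector with $\|X\bt\|^2=\lambda$, and let $z=0$. Then
\[
\ip{r_\tau}{r_{\tau+1}}\le-(\mu\lambda/2-1)\|y\|^2\qquad\text{for all }\tau\ge0 .
\]
In particular, the iterates do not converge.
\end{lemma}

\begin{proof}
Consider the symmetric function
\[
\Phi(\beta,\beta')=2\mu\ip{y-X\beta}{y-X\beta'}+\|\beta-\beta'\|^2 .
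\]
It differs from $\|\beta'-\beta-\mu X^\top(y-X\beta)\|^2$ by a term that does not depend on $\beta'$. So $\beta_{\tau+1}$ minimizes $\Phi(\beta_\tau,\cdot)$ over $\Cc$. By symmetry, $\Phi(\beta_\tau,\beta_{\tau+1})\le\Phi(\beta_{\tau-1},\beta_\tau)$ for $\tau\ge1$. Consequently,
\[
2\mu\ip{r_\tau}{r_{\tau+1}}\le\Phi(\beta_\tau,\beta_{\tau+1})\le\Phi(0,\beta_1)\le\Phi(0,\mu\lambda\bt)=\mu\lambda(2-\mu\lambda).
\]
Since $\|y\|^2=\lambda$, this is the stated inequality. If the iterates converged, $\ip{r_\tau}{r_{\tau+1}}$ would have a nonnegative limit.
\end{proof}

\noindent{\bf Part (i).} Let $Q=X^\top X-I$ and $h_\tau=\beta_\tau-\bt$. For $\mu=1$, the point projected in \eqref{rbr} is $\bt+w$, where $w=-Qh_\tau+X^\top z$. Since $\bt\in\Cc$, we have $\|h_{\tau+1}-w\|\le\|w\|$. Equivalently,
\begin{equation}\label{step}
\|h_{\tau+1}\|^2\le-2\ip{h_{\tau+1}}{Qh_\tau}+2\ip{Xh_{\tau+1}}{z}.
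\end{equation}
The span of $h_\tau$ and $h_{\tau+1}$ lies in $\Vc_{s'}$, where $s'=\min(3s,p)$. Replacing $s$ by $s'$ multiplies $\ns$ by at most three. For large $C$, Theorem \ref{thm:upper} thus gives $\delta(\Vc_{s'})\le1/4$ with the stated probability. Then \eqref{step} yields $\|h_{\tau+1}\|\le\frac12\|h_\tau\|+\sqrt5\,\|z\|$, which implies \eqref{guarantee}.

\medskip\noindent{\bf Part (ii).} Theorem \ref{thm:lower} gives $\lambda>16$. If $\mu\lambda>2$, apply Lemma \ref{lem:osc}. Otherwise let $\bt\in\Cc$ be a unit vector with one nonzero block, and let $z=0$. Then $\|y\|=1$, and \eqref{conenorm} gives $\|\beta_1\|\le\mu\sqrt\lambda\le2/\sqrt\lambda<1/2$. So $\|\beta_1-\bt\|>1/2$, contrary to \eqref{guarantee}.

\medskip\noindent{\bf Part (iii).} Let $t=\min(T,d)$ and $R=[t]$. The number of features that put $R$ inside one bin is binomial. By \eqref{samebin} and symmetry, its mean is at least the integer $s$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with probability at least $1/2$ there is a set $S$ of $s$ such features. For the vector $v_S$ of Appendix \ref{app:lower}, \eqref{conenorm} and \eqref{onR} give
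\[
\|\beta_1\|^2\ge\ip{Xv_S}{z}^2=\Big(1-\frac1b\Big)\frac{st}{d}\,\|z\|^2\ge\tfrac12\min(s,\ns/n)\,\|z\|^2 .
\]

\medskip\noindent{\bf Part (iv).} If $\gamma>1$, Theorem \ref{thm:exact} gives $\lambda>2$ for every matrix once $b$ is large, and Lemma \ref{lem:osc} applies.

Now let $\gamma<1/4$. Assumption \ref{regime} also holds for $(2s,2L)$ and $(3s,3L)$, with limits $2\gamma$ and $3\gamma$ and with $\kappa/2$ in place of $\kappa$. By Theorem \ref{thm:exact}, there is a sequence $\eps\to0$ such that, with probability $1-o(1)$,
\[
\lambda_-(\Cc_{3s,3L})\ge1-\eps,\qquad\lambda_+(\Cc_{2s,2L})\le1+2\gamma+\eps .
\]
The vectors $h_\tau$ and $h_{\tau+1}$ belong to $\Cc_{2s,2L}$, and their span lies in $\Cc_{3s,3L}$. The form $Q+\eps I$ is positive semidefinite on that span. The Cauchy--Schwarz inequality for this form gives
\[
|\ip{h_{\tau+1}}{Qh_\tau}|\le(2\gamma+3\eps)\|h_{\tau+1}\|\,\|h_\tau\| .
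\]
By \eqref{step} with $z=0$, we conclude that $\|h_{\tau+1}\|\le(4\gamma+6\eps)\|h_\tau\|$. \qed

\end{document}
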